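# Integral Representations and Approximate Comparison for Multiclass Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

An $f$-divergence of two distributions is a mixture of weighted variational divergences. As a result, the Le Cam distance between binary experiments can be read off from their Bayes errors. We determine what survives for a fixed number $k\ge3$ of distributions and losses with values in $[0,1]$. Every divergence arising from such a loss is within $\delta$, uniformly over experiments, of a signed mixture of two-action divergences of total weight $O(\delta^{-(k-2)/2})$, and this order is optimal. Consequently, experiments whose Bayes risks differ by at most $\varepsilon$ in every two-action problem are at Le Cam distance $O(\varepsilon^{2/k})$. The exponent cannot be improved by allowing any fixed number of actions. If only the classification errors under all priors are compared, the sharp bound has order $(\varepsilon\log(1/\varepsilon))^{1/(k-1)}$. The representing weights are explicit: they are Fourier transforms of a truncated variance associated with exponential weighting.

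**Keywords:** $f$-divergence, integral representation, Le Cam distance, comparison of experiments, multiclass losses, zonoids.

## 1. Introduction

A statistical experiment can be used for many decision problems, and one would like to judge it by solving only simple ones. With two classes this is possible. Binary $f$-divergences are positive mixtures of the statistical informations of prior-weighted 0-1 losses (Liese and Vajda, 2006; Reid and Williamson, 2011). Two-action problems decide whether one dichotomy is sufficient for another (Blackwell, 1953). If the Bayes errors of two dichotomies are within $\varepsilon$ under every prior, then so are their Bayes risks for every loss with values in $[0,1]$ (Torgersen, 1970, 1991).

García-García and Williamson (2012) identified $f$-divergences of $k$ distributions with multiclass statistical informations, and showed that they inherit the basic properties of binary divergences. Duchi et al. (2018) and Williamson and Cranko (2024) developed this correspondence further. García-García and Williamson ended by anticipating multiclass versions of the integral representation and of Torgersen's approximate comparison. We take up both: *how well do simple decision problems determine all the divergences and risks of a multiclass experiment?*

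There are known obstacles. In dimension two and higher, extremal convex functions are dense (Johansen, 1974; Bronshtein, 1978), which rules out positive mixtures over a small family of primitives (Williamson et al., 2016). Moreover, for $k\ge3$, superiority in every two-action problem does not imply sufficiency. Pinelis (2025) and Guéant (2026) give recent counterexamples in the language of convex order. We therefore use signed weights and two-sided comparisons.

In that form the qualitative answer is classical. Two-action risks determine an experiment up to equivalence (Torgersen, 1970, 1991), and the support function of a symmetric convex body is the cosine transform of a Schwartz distribution (Weil, 1976). Hölder estimates follow from work on the cosine transform (Bourgain and Lindenstrauss, 1988; Hug and Schneider, 2002; Kiderlen, 2008) and on shallow networks. For example, the approximation theorem of Bach (2017) for Lipschitz functions yields the exponent $2/(k+2)$, up to a logarithm. To our knowledge the optimal exponent was not known for any $k\ge3$. Table 1 gives our results.

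| Bayes risks known to agree within $\varepsilon$ | $k=2$ (Torgersen) | $k\ge3$ (this paper) |
|---|---|---|
| All two-action problems | $\varepsilon$ | $\varepsilon^{2/k}$ |
| All $m$-action problems, $m\ge2$ fixed | $\varepsilon$ | $\varepsilon^{2/k}$ |
| The 0-1 loss under all priors | $\varepsilon$ | $(\varepsilon\log(1/\varepsilon))^{1/(k-1)}$ |

*Table 1: Exact order of the largest possible Le Cam distance as $\varepsilon\to0$. Losses lie in $[0,1]$, and constants depend on $k$ and $m$.*

We fix the setting in §2, construct the integral representation in §3, and prove the comparison theorems and their optimality in §4. Consequences for neural networks and convex bodies follow in §5, and §6 concludes. Appendix A contains the proofs omitted from the main text.

The *main idea* is to write a divergence as an integral of the variance of an exponentially weighted decision rule. Fourier inversion turns this integral into a mixture of two-action problems, and a Jacobian computation bounds the total weight. The ingredients are the entropic barrier of Bubeck and Eldan (2015), the Fourier norm of Barron (1993), partitions of unity for slowly varying metrics (Hörmander, 1983, §1.4), and a version of the parallel body argument of Dudley (1974).

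We write $[k]=\{1,\dots,k\}$, $\mathbf 1=(1,\dots,1)$ and $t_+=\max(t,0)$. The Euclidean norm is $|\cdot|$ and its closed unit ball is $B$. The support function of $K$ is $h_K(x)=\sup_{y\in K}\langle x,y\rangle$, and $\|w\|$ is the total variation norm of a signed measure. Fourier transforms are normalised by $g(z)=\int\hat g(\xi)e^{i\langle\xi,z\rangle}d\xi$. We fix a smooth even function $0\le\chi\le1$ that equals $1$ on $B$ and is supported in $2B$. **From now on $k\ge3$**, and positive constants $c,C$ depend only on $k$ unless we say otherwise.

## 2. Statistical Experiments and Their Distances

An experiment is a tuple $\mathbf P=(P_1,\dots,P_k)$ of probability measures on a common space. Let $p$ be their vector of densities with respect to a dominating measure $\lambda$. For a continuous, positively homogeneous $\Phi\colon\mathbb R_+^k\to\mathbb R$, put

$$\mathbf P(\Phi):=\int\Phi(p)\,d\lambda .$$

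This does not depend on $\lambda$. If $\Phi$ is linear then $\mathbf P(\Phi)=\Phi(\mathbf 1)$. In particular $\mathbf P(\|\cdot\|_1)=k$.

A *decision problem* consists of a prior $\boldsymbol\pi$ on $[k]$, an action set $\mathcal A$ and a loss $\ell\colon[k]\times\mathcal A\to[0,1]$. Its *gain function* is

$$\Phi(x):=\sup_{a\in\mathcal A}\sum_{i=1}^k\pi_i\bigl(1-\ell(i,a)\bigr)x_i ,$$

which is the support function of a subset of $[0,1]^k\cap B$. The Bayes risk is $\underline{\mathbb L}_\ell(\boldsymbol\pi,\mathbf P)=1-\mathbf P(\Phi)$. With $\phi:=\Phi-\Phi(\mathbf 1)$, the correspondence between divergences and statistical informations reads

$$\mathbb I_\phi(\mathbf P):=\mathbf P(\Phi)-\Phi(\mathbf 1)=\underline{\mathbb L}_\ell(\boldsymbol\pi)-\underline{\mathbb L}_\ell(\boldsymbol\pi,\mathbf P). \tag{1}$$

Here $\underline{\mathbb L}_\ell(\boldsymbol\pi)$ is the risk without an observation. When $P_k$ dominates the other distributions, (1) equals $\mathbb E_{P_k}\phi(d\mathbf P/dP_k)$. We call these divergences *normalised*.

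For a family $\mathcal F$ of decision problems define

$$D_{\mathcal F}(\mathbf P,\mathbf Q):=\sup_{(\boldsymbol\pi,\ell)\in\mathcal F}\bigl|\underline{\mathbb L}_\ell(\boldsymbol\pi,\mathbf P)-\underline{\mathbb L}_\ell(\boldsymbol\pi,\mathbf Q)\bigr| .$$

The two experiments may have different sample spaces. We write $D$ when $\mathcal F$ contains all problems, $D_m$ for those with at most $m$ actions, and $D_{0\text{-}1}$ for the $k$-class 0-1 loss under all priors.

The quantity $D$ is the *Le Cam distance*. On standard Borel spaces it measures how accurately, in total variation, each experiment can be simulated from the other by a Markov kernel (Le Cam, 1964). By (1), it is also the largest difference between the values of a normalised divergence on the two experiments. We study the modulus

$$\omega_{\mathcal F}(\varepsilon):=\sup\{D(\mathbf P,\mathbf Q):D_{\mathcal F}(\mathbf P,\mathbf Q)\le\varepsilon\}.$$

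Our primitives are the weighted variational divergences

$$\mathbb V_u(\mathbf P):=\Bigl\|\sum_{i=1}^k u_iP_i\Bigr\|-\Bigl|\sum_{i=1}^k u_i\Bigr|,\qquad u\in\mathbb R^k .$$

Since $\max(s,t)=\frac12(s+t)+\frac12|s-t|$, the divergences of two-action problems are exactly the $\frac12\mathbb V_u$ with $\|u\|_1\le1$. Hence

$$|\mathbb V_u(\mathbf P)-\mathbb V_u(\mathbf Q)|\le2\sqrt k\,D_2(\mathbf P,\mathbf Q)\qquad\text{for }|u|=1. \tag{2}$$

Our lower bounds use the following elementary lemma.

**Lemma 1** *(a) Let $\sigma$ be a compactly supported finite signed measure on $\mathbb R^k_+$ with $\int x\,d\sigma=0$ and $\int\|x\|_1\,d|\sigma|\le1$. There are experiments with $\mathbf P(\Phi)-\mathbf Q(\Phi)=\int\Phi\,d\sigma$ for all continuous, positively homogeneous $\Phi$.*

*(b) For every convex $1$-Lipschitz $f$ on $T=[0,2k]^{k-1}$, there is a gain function $\Phi$ such that $\Phi(t,1)-cf(t)$ is affine on $T$.*

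## 3. Integral Representation of Multidistribution f-Divergences

For two classes, normalised divergences have exact representations of bounded total weight. For more classes the weight has to grow with the accuracy. The following bound on its growth is shown to be optimal in Corollary 8.

**Theorem 2** *For every normalised divergence $\mathbb I_\phi$ and every $\delta\in(0,1]$, there is a signed measure $w$ on the unit sphere of $\mathbb R^k$ such that*

$$\boxed{\ \Bigl|\mathbb I_\phi(\mathbf P)-\int\mathbb V_u(\mathbf P)\,dw(u)\Bigr|\le\delta\quad\forall\,\mathbf P,\qquad\|w\|\le C\delta^{-(k-2)/2}.\ }$$

We deduce this from a statement about support functions.

**Theorem 3** *Let $K=-K\subseteq B$ be a nonempty compact convex subset of $\mathbb R^k$, and let $S\ge1$. There is a signed measure $w$ on the unit sphere with $\|w\|\le CS^{(k-2)/2}$ and*

$$\Bigl|h_K(x)-\int|\langle u,x\rangle|\,dw(u)\Bigr|\le\frac{(k+1)|x|}{S}\qquad\forall x\in\mathbb R^k .$$

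Replacing $K$ by the convex hull of $K\cup S^{-1}B$ changes $h_K(x)$ by at most $|x|/S$. So we assume that $K$ has nonempty interior and prove the error bound $k|x|/S$.

### 3.1. The weight function

Let $\Lambda(z):=\log\int_Ke^{\langle z,y\rangle}dy$, and let $Y_z$ have density $e^{\langle z,y\rangle-\Lambda(z)}$ on $K$. One can regard $Y_z$ as the gain vector of an action chosen by exponential weighting. Then $\nabla\Lambda(z)=\mathbb EY_z\in K$, and $H(z):=\nabla^2\Lambda(z)$ is the covariance of $Y_z$. Define

$$v(z):=\langle z,H(z)z\rangle=\operatorname{Var}\langle z,Y_z\rangle .$$

If $Y$ has a log-concave density $f$ on $\mathbb R^k$, then $\operatorname{Var}\log f(Y)\le k$ (see Fradelizi et al., 2016). Therefore

$$0\le v(z)\le k\qquad\forall z. \tag{3}$$

The function $s\mapsto\langle x,\nabla\Lambda(sx)\rangle$ vanishes at $0$ by symmetry. It tends to $h_K(x)$ as $s\to\infty$, because $\Lambda(sx)$ is convex in $s$ and $\Lambda(sx)/s\to h_K(x)$. Its derivative is $v(sx)/s^2$. Thus

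$$h_K(x)=\int_0^\infty v(sx)\,\frac{ds}{s^2}. \tag{4}$$

Put $g(z):=v(z)\chi(z/S)$. By (3), replacing $v$ by $g$ in (4) changes the integral by at most $k\int_{S/|x|}^\infty s^{-2}ds=k|x|/S$.

The function $g$ is smooth, even and compactly supported, and $g(0)=0$. Hence $\hat g$ is real and rapidly decreasing, and

$$g(z)=-\int\bigl(1-\cos\langle\xi,z\rangle\bigr)\hat g(\xi)\,d\xi .$$

Since $\int_0^\infty(1-\cos as)s^{-2}ds=\pi|a|/2$, Fubini's theorem gives

$$\boxed{\ \Bigl|h_K(x)+\frac\pi2\int|\langle\xi,x\rangle|\,\hat g(\xi)\,d\xi\Bigr|\le\frac{k|x|}S.\ } \tag{5}$$

We take $w$ to be the image of $-\frac\pi2|\xi|\hat g(\xi)\,d\xi$ under $\xi\mapsto\xi/|\xi|$.

### 3.2. The total weight

It remains to bound $\int|\xi||\hat g(\xi)|\,d\xi$. Let

$$G(z):=H(z)+S^{-2}I,$$

and let $\gamma_1(z)\ge\dots\ge\gamma_k(z)$ be the eigenvalues of $G(z)^{1/2}$. Near $z$, the function $g$ varies on the scale of an ellipsoid with semi-axes $1/\gamma_j(z)$. A smooth bump on that ellipsoid has weight of order $\gamma_1(z)$. Splitting $g$ into such bumps gives the next estimate, proved in Appendix A.

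**Lemma 4** $\displaystyle\int|\xi||\hat g(\xi)|\,d\xi\le C\int_{|z|\le3S}\gamma_1^2\gamma_2\cdots\gamma_k\,dz.$

The right side can be bounded without any smoothness or curvature assumption on $K$.

**Lemma 5** $\displaystyle\int_{|z|\le3S}\gamma_1^2\gamma_2\cdots\gamma_k\,dz\le CS^{(k-2)/2}.$

**Proof** As $K\subseteq B$, we have $\gamma_1^2\le2$, so the unit ball contributes at most $C$. Consider a shell $s\le|z|\le2s$ with $1\le s\le3S$. There (3) gives

$$\gamma_k^2\le\frac{\langle z,G(z)z\rangle}{|z|^2}\le\frac{k+9}{s^2}.$$

For the remaining factors we use $t\le1+t^2$ and $s/S^2\le3$:

$$s^{k/2}\gamma_1^2\gamma_2\cdots\gamma_{k-1}=(s\gamma_1^2)\prod_{j=2}^{k-1}(\sqrt s\,\gamma_j)\le\det(I+sG)\le4^k\det(I+sH).$$

The last determinant is the Jacobian of $z\mapsto z+s\nabla\Lambda(z)$. This map is injective, being the gradient of a strictly convex function, and it sends $2sB$ into $3sB$. Therefore

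$$\int_{2sB}\det(I+sH)\,dz\le Cs^k .$$

The shell thus contributes at most $Cs^{-1}s^{-k/2}s^k=Cs^{(k-2)/2}$. Since $k\ge3$, the sum over $s=1,2,4,\dots$ up to $3S$ is a geometric series of order $S^{(k-2)/2}$. ■

Inequality (5) and Lemmas 4 and 5 prove Theorem 3.

**Proof of Theorem 2** The gain function is $\Phi=h_{K_0}$ for a compact $K_0\subseteq\mathbb R^k_+\cap B$. Let $K$ be the convex hull of $K_0\cup-K_0$, so that $h_K=\Phi$ on $\mathbb R_+^k$. Apply Theorem 3 at $x=p$ and integrate, and apply it also at $x=\mathbf 1$. The total error in (1) is at most $2k(k+1)/S$. Take $S=2k(k+1)/\delta$. ■

## 4. Relating Le Cam's Distance and Simple Bayes Risks

We now prove the statements in Table 1, and then consider other choices of primitives.

### 4.1. Problems with few actions

For dichotomies $D=D_2$. The multiclass counterpart is as follows.

**Theorem 6** *All $k$-class experiments satisfy*

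$$\boxed{\ D_2(\mathbf P,\mathbf Q)\le D(\mathbf P,\mathbf Q)\le C\,D_2(\mathbf P,\mathbf Q)^{2/k}.\ }$$

*For every $m\ge2$ there is $c_{k,m}>0$ such that $c_{k,m}\,\varepsilon^{2/k}\le\omega_m(\varepsilon)\le C\varepsilon^{2/k}$ for all $\varepsilon\in(0,1]$.*

For the lower bound we hide the difference between two experiments in a thin layer around a paraboloid. A curved decision boundary can follow the whole layer. Along a flat boundary the contributions largely cancel, as the next lemma shows.

**Lemma 7** *If $Q\subset\mathbb R^n$ is an $n$-dimensional convex polytope with at most $M$ facets, then for every real $\xi\ne0$,*

$$\Bigl|\int_Qe^{i\xi|y|^2}dy\Bigr|\le(2M)^n|\xi|^{-n/2}.$$

**Proof of Theorem 6** Theorem 2 and (2) give $D\le2\delta+C\delta^{-(k-2)/2}D_2$ for every $\delta\in(0,1]$. Choose $\delta=D_2^{2/k}$, or let $\delta\to0$ if $D_2=0$. Since $D_2\le D_m\le D$, the upper bounds follow.

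For the lower bound let $n=k-2$, and write points of the hyperplane $x_k=1$ as $(y,\tau,1)$ with $y\in\mathbb R^n$. Let $\psi$ be the $n$th derivative of a smooth function supported in $(-1,1)$, chosen so that $\psi(0)=1$. Then $\hat\psi(\xi)=O(|\xi|^n)$ near zero, so

$$\int|\hat\psi(\xi)|\,|\xi|^{-n/2}d\xi<\infty. \tag{6}$$

Put $q(y)=1+|y|^2$. For $\delta\in(0,1]$ define a measure on this hyperplane by

$$d\sigma_\delta:=\frac{c_0}{\delta}\,\psi''\Bigl(\frac{\tau-q(y)}\delta\Bigr)\,dy\,d\tau,\qquad y\in[0,1]^n .$$

It is carried by $0\le\tau\le k$ and annihilates affine functions. For a small constant $c_0$, Lemma 1(a) provides corresponding experiments $\mathbf P_\delta,\mathbf Q_\delta$. If $f$ is convex, two integrations by parts in $\tau$ give

$$\int f\,d\sigma_\delta=c_0\delta\int_{[0,1]^n}\int\psi\Bigl(\frac{\tau-q(y)}\delta\Bigr)\,\partial_\tau^2f(y,d\tau)\,dy. \tag{7}$$

For the convex function $f_*(y,\tau)=(q(y)-\tau)_+$ this equals $c_0\delta$. Applying Lemma 1(b) to a multiple of $f_*$ yields one normalised divergence $\mathbb I_*$, independent of $\delta$, with

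$$D(\mathbf P_\delta,\mathbf Q_\delta)\ge\mathbb I_*(\mathbf P_\delta)-\mathbb I_*(\mathbf Q_\delta)\ge c\delta. \tag{8}$$

Now let $f(y,\tau)=\max_{a\in[m]}(\alpha_a\tau+\beta_a(y))$, with $|\alpha_a|\le1$ and each $\beta_a$ affine. Every $m$-action gain function has this form on the hyperplane. We claim that

$$\Bigl|\int f\,d\sigma_\delta\Bigr|\le C_{k,m}\,\delta^{k/2}. \tag{9}$$

By continuity we may perturb the coefficients. So assume that the $\alpha_a$ are distinct and that, for almost every $y$, no three of the lines $\tau\mapsto\alpha_a\tau+\beta_a(y)$ are concurrent.

Lines $a$ and $b$ cross at a point $\tau_{ab}(y)$ that is affine in $y$. The set $Q_{ab}$ of $y\in[0,1]^n$ for which they attain the maximum at that point is defined by at most $m+2n$ linear inequalities. By (7),

$$\int f\,d\sigma_\delta=c_0\delta\sum_{a<b}|\alpha_a-\alpha_b|\int_{Q_{ab}}\psi\Bigl(\frac{\tau_{ab}(y)-q(y)}\delta\Bigr)dy .$$

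Completing the square gives $\tau_{ab}(y)-q(y)=r-|y-y_0|^2$ for some $r\in\mathbb R$ and $y_0\in\mathbb R^n$. By Fourier inversion and Lemma 7 applied to $Q_{ab}-y_0$, each integral has absolute value at most

$$\bigl(2(m+2n)\bigr)^n\,\delta^{n/2}\int|\hat\psi(\xi)|\,|\xi|^{-n/2}d\xi .$$

With (6) and $1+n/2=k/2$, this proves (9). Hence $D_m(\mathbf P_\delta,\mathbf Q_\delta)\le C_{k,m}\delta^{k/2}$, where we may assume $C_{k,m}\ge1$. Take $\delta=(\varepsilon/C_{k,m})^{2/k}$ in (8). ■

The same experiments show that the weight in Theorem 2 has the right order.

**Corollary 8** *There is a normalised divergence $\mathbb I_*$ with the following property. For every $m\ge2$ and all sufficiently small $\eta>0$, any signed mixture of $m$-action normalised divergences that is uniformly within $\eta$ of $\mathbb I_*$ has total weight at least $c_{k,m}\,\eta^{-(k-2)/2}$.*

**Proof** If the total weight is $W$, then (8) and (9) give $c\delta\le2\eta+WC_{k,m}\delta^{k/2}$ for all $\delta\in(0,1]$. Take $\delta=4\eta/c$. ■

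### 4.2. Classification error

The other natural primitive is the prior-weighted multiclass variational divergence, whose gain function is $\max_i\pi_ix_i$. For two classes $D_{0\text{-}1}=D_2$. For every larger number of classes its modulus is strictly worse than that of two-action problems.

**Theorem 9** *For all $\varepsilon\in(0,\frac12]$,*

$$\boxed{\ c\,\bigl(\varepsilon\log(1/\varepsilon)\bigr)^{1/(k-1)}\le\omega_{0\text{-}1}(\varepsilon)\le C\,\bigl(\varepsilon\log(1/\varepsilon)\bigr)^{1/(k-1)}.\ }$$

The proof shows that the logarithm comes from highly unbalanced priors.

### 4.3. Other families of primitives

One might hope that different primitives would restore the linear bound of the binary case. Call $\mathcal F$ *finite-dimensional* if there are $A,r$ such that, for each $\eta\in(0,1]$, its gain functions have an $\eta$-net of size at most $A\eta^{-r}$ in the uniform norm on the simplex. This includes every family with a Lipschitz parametrisation by a bounded subset of a Euclidean space. The action sets may be infinite.

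**Theorem 10** *If $\mathcal F$ is finite-dimensional and $\omega_{\mathcal F}(\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\to0$, then $\alpha\le4/(k+2)<1$. In particular, the normalised divergences cannot all be signed mixtures over $\mathcal F$ with uniformly bounded total weight.*

## 5. Examples

We give two applications of Theorem 3 outside the comparison of experiments.

**Shallow networks** A network with one hidden layer of rectified linear units, of possibly infinite width, computes an affine function plus $\int(\langle a,t\rangle+b)_+\,dw(a,b)$. Here $(a,b)$ ranges over the unit sphere, and we call $\|w\|$ the weight of the network. For general Lipschitz functions of $d$ variables, Bach (2017) achieves error $\delta$ with weight $\delta^{-(d+1)/2}$, up to logarithmic factors. Convexity saves a factor of $1/\delta$.

**Corollary 11** *Let $d\ge2$ and $\delta\in(0,1]$. Every convex $1$-Lipschitz function on $[0,1]^d$ is uniformly within $\delta$ of a network of weight at most $C_d\,\delta^{-(d-1)/2}$. Some such function requires this order as $\delta\to0$.*

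**Proof** Take $k=d+1$ and rescale the cube to $T$. Apply Lemma 1(b), symmetrise as in the proof of Theorem 2, and use Theorem 3 with $|s|=2s_+-s$.

For optimality, suppose a network of weight $W$ is within $\eta$ of $f_*$ on $T$. Integrating against $\sigma_\delta$ and using (9) with $m=2$ gives $c_0\delta\le C\eta+CW\delta^{k/2}$. Choose $\delta$ to be a large constant multiple of $\eta$. ■

**Projections of convex bodies** By Aleksandrov's theorem, the volumes of its hyperplane projections determine an origin-symmetric convex body. The method of Bourgain and Lindenstrauss (1988) gives stability with exponents below $2/(k(k+4))$. For uniformly close projection volumes, inserting Theorem 3 into their scheme gives the following. We do not claim that this exponent is optimal.

**Corollary 12** *Let $K,L\subset\mathbb R^k$ be origin-symmetric convex bodies lying between $rB$ and $RB$, where $r>0$. Suppose the volumes of their projections onto each hyperplane differ by at most $\varepsilon\in(0,1]$. Then their Hausdorff distance is at most $C_{k,r,R}\,\varepsilon^{2/k^2}$.*

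## 6. Conclusions

For a fixed number of classes and bounded losses, both the integral representation and the approximate comparison of dichotomies have multiclass versions, and we have found their exact orders. Two-action problems determine every normalised divergence with Hölder exponent $2/k$. No fixed number of additional actions improves this exponent, and classification errors give a smaller one.

Two questions remain. We have not tracked how the constants depend on $k$. Also, for finite-dimensional families with infinitely many actions, Theorems 6 and 10 only place the best achievable exponent between $2/k$ and $4/(k+2)$.

## Appendix A. Proofs

**Proof of Lemma 1** (a) Write $\sigma=\sigma_+-\sigma_-$ and put $r_i=1-\int x_i\,d\sigma_+=1-\int x_i\,d\sigma_-\ge0$. Let $P_i$ and $Q_i$ equal $x_i\sigma_+(dx)$ and $x_i\sigma_-(dx)$ on $\mathbb R^k_+$, and give both mass $r_i$ at one additional point. The contributions of that point to $\mathbf P(\Phi)$ and $\mathbf Q(\Phi)$ cancel.

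(b) Assume $f(0)=0$. On $T$, the function $f$ is the supremum of its supporting affine functions at interior points. Their coefficient vectors form a set $K\subseteq[-R,R]^k$, where $R$ depends only on $k$. Then $\Phi(x)=(h_K(x)+R\langle\mathbf 1,x\rangle)/(2kR)$ is the support function of a subset of $[0,1/k]^k$. It is therefore a gain function for the uniform prior. ■

**Proof of Lemma 4** Write $\|a\|_z=\langle a,G(z)a\rangle^{1/2}$, and let $\nabla^j$ denote the $j$th derivative as a multilinear form.

*Derivatives of $\Lambda$.* A real log-concave random variable satisfies $\mathbb E|Z-\mathbb EZ|^j\le C_j(\operatorname{Var}Z)^{j/2}$ (Borell, 1974). This applies to each $\langle a,Y_z\rangle$. For $j\ge2$, the derivatives of $\Lambda$ are joint cumulants of these variables, and hence sums of products of centred moments. Hölder's inequality gives

$$|\nabla^j\Lambda(z)[a_1,\dots,a_j]|\le C_j\prod_{l=1}^j\langle a_l,H(z)a_l\rangle^{1/2}, \tag{10}$$

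where we take $C_j\ge1$.

*Slow variation.* Put $r=1/(2C_3)$. We claim that

$$\|y-z\|_z\le r\quad\Longrightarrow\quad\tfrac14G(z)\preceq G(y)\preceq4G(z). \tag{11}$$

Let $a=y-z\neq0$ and $z_t=z+ta$ for $t\in[0,1]$. By (10),

$$\Bigl|\frac d{dt}\|b\|_{z_t}^2\Bigr|\le C_3\|a\|_{z_t}\|b\|_{z_t}^2 .$$

Taking $b=a$ shows that $1/\|a\|_{z_t}$ has derivative at most $C_3/2$ in absolute value, so $\|a\|_{z_t}\le2r$. For general $b\ne0$, the derivative of $\log\|b\|_{z_t}^2$ is then at most $1$ in absolute value. This proves (11).

*Derivatives of $g$.* Call a smooth function $f$ *tame* if

$$|\nabla^jf(y)[a_1,\dots,a_j]|\le C\prod_{l=1}^j\|a_l\|_y\qquad\text{for all }y\text{ and }0\le j\le2k,$$

with $C$ depending only on $k$. Products of tame functions are tame. So is the reciprocal of a tame function bounded below by $c$. Writing $\mathbf a=(a_1,\dots,a_j)$, we have

$$\nabla^jv(y)[\mathbf a]=\nabla^{j+2}\Lambda(y)[y,y,\mathbf a]+2j\,\nabla^{j+1}\Lambda(y)[y,\mathbf a]+j(j-1)\nabla^j\Lambda(y)[\mathbf a].$$

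Thus $v$ is tame by (3) and (10). The function $\chi(\cdot/S)$ is tame because $|a|/S\le\|a\|_y$. Hence $g$ is tame.

*A partition of unity.* Define

$$d\mu(z)=\gamma_1\cdots\gamma_k\,dz,\qquad b_z(y)=\chi\Bigl(\frac2rG(z)^{1/2}(y-z)\Bigr),\qquad A(y)=\int b_z(y)\,d\mu(z).$$

If $y$ lies in the support of $b_z$, then $\|y-z\|_z\le r$. By (11), $G(z)$ and $G(y)$ are then comparable, and $\|z-y\|_y\le2r$. It follows that the $b_z$ are uniformly tame. It also follows that, for each $y$, the set of $z$ with $y\in\operatorname{supp}b_z$ has $\mu$-measure at most $C$. So $A$ is tame.

Conversely, if $\|z-y\|_y\le r/4$, then (11) gives $b_z(y)=1$. These $z$ have $\mu$-measure at least $c$, so $A\ge c$. The functions $g_z:=gb_z/A$ are therefore uniformly tame, and $g=\int g_z\,d\mu(z)$.

*The weight of one piece.* The function $f_z(y):=g_z(z+G(z)^{-1/2}y)$ is supported in $B$. By (11) its derivatives up to order $2k$ are bounded by $C$. Hence $|\hat f_z(\xi)|\le C(1+|\xi|)^{-2k}$, and a change of variables gives

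$$\int|\xi||\hat g_z(\xi)|\,d\xi=\int|G(z)^{1/2}\xi|\,|\hat f_z(\xi)|\,d\xi\le C\gamma_1(z).$$

Finally, $g$ is supported in $2SB$, and $b_z$ is supported within distance $rS$ of $z$. So $g_z=0$ when $|z|>3S$. Integrating the last bound against $\mu$ proves the lemma. ■

**Proof of Lemma 7** For $s\ge0$ let $J_Q(s)=s^n\int_Qe^{is^2|y|^2}dy$, with $J_Q=1$ in dimension zero. Let $\mathcal H$ be the space of bounded continuous functions on the closed sector $0\le\arg s\le\pi/4$ that are holomorphic in its interior. We prove by induction on $n$ that $J_Q$ is a finite sum

$$J_Q(s)=\sum_je^{ib_js^2}f_j(s),\qquad b_j\ge0,\quad f_j\in\mathcal H,\quad\sum_j\|f_j\|_\infty\le(2M)^n. \tag{12}$$

This gives the lemma for $\xi>0$, and conjugation gives it for $\xi<0$.

For a facet $F$, let $d_F$ be the signed distance from the origin to its hyperplane. Define $J_F$ within that hyperplane, taking the foot of the perpendicular as origin. Decomposing $Q$ into signed cones over its facets gives

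$$J_Q(s)=\sum_Fd_F\int_0^se^{id_F^2u^2}J_F(u)\,du .$$

Each $F$ has at most $M$ facets. By induction, the right side is a sum of terms $d\int_0^se^{ibu^2}f(u)\,du$ with $f\in\mathcal H$ and $b\ge d^2>0$.

For such a term put $\theta=e^{i\pi/4}$ and

$$\tilde f(s):=d\,\theta\int_0^\infty e^{2ibs\theta t-bt^2}f(s+\theta t)\,dt .$$

On the sector $\operatorname{Im}(s\theta)\ge0$. Hence $\tilde f\in\mathcal H$ and

$$\|\tilde f\|_\infty\le|d|\,\frac{\sqrt\pi}{2\sqrt b}\,\|f\|_\infty\le\|f\|_\infty .$$

Apply Cauchy's theorem to the parallelogram with vertices $0,s,s+\theta R,\theta R$. On its far side $|e^{ibu^2}|\le e^{-bR^2}$, so letting $R\to\infty$ gives

$$d\int_0^se^{ibu^2}f(u)\,du=\tilde f(0)-e^{ibs^2}\tilde f(s).$$

Each term is thus replaced by two terms of the required form, neither of larger norm. There are at most $M$ facets, so (12) follows. ■

**Proof of Theorem 9** *Upper bound.* Suppose $D_{0\text{-}1}(\mathbf P,\mathbf Q)\le\varepsilon$. For nonempty $I\subseteq[k]$ and $b\in\mathbb R_+^I$ put

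$$M_{I,b}(x):=\min_{i\in I}\frac{x_i}{1+b_i}.$$

By inclusion–exclusion, a minimum is an alternating sum of maxima over subsets. Each of these maxima is a multiple of a 0-1 gain function. Hence

$$|\mathbf P(M_{I,b})-\mathbf Q(M_{I,b})|\le2^k\varepsilon\sum_{i\in I}\frac1{1+b_i}. \tag{13}$$

The left side vanishes when $|I|=1$.

Let $\Phi$ be a gain function and let $\varrho$ be a fixed smooth probability density supported in $B$. Put $\Psi_0=\Phi*\varrho$ and $\Psi=\Psi_0*\varrho$. Both are smooth and convex, with first partial derivatives in $[0,1]$, and $|\Psi-\Phi|\le2$. Fix a smooth $\kappa\ge0$ supported in $[1,2]$ with $\int\kappa(t)\,dt/t=1$. For $S\ge2$ and $z,x\in\mathbb R^k_+$ define

$$f(z):=\Psi(z)\,\kappa(\|z\|_1/S),\qquad\tilde\Phi(x):=\int_0^\infty f\bigl((sx-\mathbf 1)_+\bigr)\frac{ds}{s^2},$$

where the positive part is taken coordinatewise.

The function $f$ is $C$-Lipschitz on $\mathbb R^k_+$. So $f((z-\mathbf 1)_+)$ and $\Phi(z)\kappa(\|z\|_1/S)$ differ by at most $C$, and both vanish when $\|z\|_1<S$. Since $\int_0^\infty\Phi(sx)\kappa(s\|x\|_1/S)s^{-2}ds=\Phi(x)$, we obtain

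$$|\tilde\Phi(x)-\Phi(x)|\le C\|x\|_1/S. \tag{14}$$

Write $\partial_I=\prod_{i\in I}\partial_i$, and extend $b\in\mathbb R^I_+$ by zeros. As $f(0)=0$, the fundamental theorem of calculus in each variable gives

$$f(z)=\sum_{I\ne\emptyset}\int_{\prod_{i\in I}[0,z_i]}\partial_If(b)\,db .$$

The integral of $s^{-2}$ over $\{s:sx_i\ge1+b_i\ \forall i\in I\}$ is $M_{I,b}(x)$. Therefore

$$\tilde\Phi=\sum_{I\ne\emptyset}\int_{[0,2S]^I}\partial_If(b)\,M_{I,b}\,db. \tag{15}$$

We claim that for $j=|I|\ge2$ and $i\in I$,

$$\int_{[0,2S]^I}\frac{|\partial_If(b)|}{1+b_i}\,db\le CS^{k-2}\log S. \tag{16}$$

Leibniz's rule gives $|\partial_If|\le C\sum_{J\subseteq I}S^{|J|-j}|\partial_J\Psi|$. The terms with $|J|\le1$ are at most $CS^{1-j}$ and contribute at most $C\log S$.

For $|J|\ge2$ choose distinct $l,l'\in J$. Convexity gives $|\partial_l\partial_{l'}\Psi_0|\le\partial_l^2\Psi_0+\partial_{l'}^2\Psi_0$. Hence $|\partial_J\Psi|\le F_l+F_{l'}$, where $F_l$ and $F_{l'}$ are the convolutions of these two pure second derivatives with $|\partial_{J\setminus\{l,l'\}}\varrho|$. The integral of $F_l$ along any line in the $l$th coordinate direction is at most $C$. So

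$$\int_{[0,2S]^I}\frac{F_l(b)}{1+b_i}\,db\le\begin{cases}CS^{j-2}\log S,&l\ne i,\\CS^{j-1},&l=i,\end{cases}$$

and likewise for $l'$. If $|J|\ge3$ we can choose $l,l'\ne i$. If $|J|=2$, the factor $S^{2-j}$ reduces the contribution to at most $CS$. As $k\ge3$, this proves (16).

Combining (13)–(16) gives

$$D(\mathbf P,\mathbf Q)\le C/S+C\varepsilon S^{k-2}\log S .$$

For small $\varepsilon$ take $S=(\varepsilon\log(1/\varepsilon))^{-1/(k-1)}$. The remaining values of $\varepsilon$ are covered by $D\le1$.

*Lower bound.* Let $0<\delta\le\frac14$ and $L=\log(1/\delta)$. Choose a smooth $0\le\zeta\le1$ supported in $[\delta,2]$ and equal to $1$ on $[2\delta,1]$, with $|\zeta^{(j)}(t)|\le Ct^{-j}$ for $j\le k$. Fix a smooth $\beta$ supported in $(-1,1)$ with $\beta^{(k-2)}(0)=1$. Let $u=(-1,\dots,-1,1)$ and define

$$a(x_1,\dots,x_{k-1}):=\frac{\zeta(x_1)}{x_1}\prod_{i=2}^{k-1}\kappa(x_i),\qquad W(x):=a(x_1,\dots,x_{k-1})\,\beta\Bigl(\frac{\langle u,x\rangle}\delta\Bigr).$$

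The function $W$ has compact support in the open orthant. Let $d\sigma=(-1)^k\partial_{[k]}W\,dx$. Its density is at most $C\delta^{-k}/x_1$ in absolute value, and it is supported in a bounded layer of thickness $2\delta$ in $x_k$. Hence

$$\int\|x\|_1\,d|\sigma|\le C\delta^{1-k}L. \tag{17}$$

The measure $\sigma$ annihilates every continuous function that omits a coordinate. In particular $\int x\,d\sigma=0$. By inclusion–exclusion, $\int\max_i\pi_ix_i\,d\sigma=\pm\int\min_i\pi_ix_i\,d\sigma$, which is zero if some $\pi_i=0$. Otherwise we use $\sigma\{x:x_i>z_i\ \forall i\}=W(z)$ to get

$$\Bigl|\int\min_i\pi_ix_i\,d\sigma\Bigr|=\Bigl|\int_0^\infty W(t/\pi_1,\dots,t/\pi_k)\,dt\Bigr|\le C\int_{\pi_2}^{2\pi_2}\frac{\pi_1}t\,dt\le C .$$

On the other hand, up to sign, $\partial_{[k]}\langle u,x\rangle_+$ is the $(k-2)$th derivative of a Dirac mass composed with $\langle u,x\rangle$. As $a$ does not depend on $x_k$, integration by parts gives

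$$\Bigl|\int\langle u,x\rangle_+\,d\sigma\Bigr|=\delta^{2-k}\int a\ge c\,\delta^{2-k}L .$$

Divide $\sigma$ by the right side of (17) and apply Lemma 1(a). The resulting experiments satisfy

$$D\ge D_2\ge c\delta,\qquad D_{0\text{-}1}\le C\delta^{k-1}/L .$$

Take $\delta=c_1(\varepsilon\log(1/\varepsilon))^{1/(k-1)}$ with $c_1\le\frac14$. Then $L\ge\log(1/\varepsilon)/(2(k-1))$, so $D_{0\text{-}1}\le\varepsilon$ once $c_1$ is small enough. ■

**Proof of Theorem 10** We combine random signs with the perturbations of a quadratic used by Bronshtein (1976). Let $d=k-1$ and $h=1/N$ for an integer $N\ge2$. Put $t_j=3hj$ for $j\in[N]^d$, and let $e_1$ be the first coordinate vector. Given signs $s_j$, define $\sigma$ on the hyperplane $x_k=1$ by

$$\int f\,d\sigma=c_0N^{-d}\sum_js_j\,q_j(f),\qquad q_j(f):=f(t_j+he_1)-2f(t_j)+f(t_j-he_1).$$

For a small constant $c_0$, Lemma 1(a) applies.

If $f$ is the restriction of a gain function, the $q_j(f)$ are nonnegative and sum to at most $h$ along each grid line parallel to $e_1$. Hence $\sum_jq_j(f)^2\le N^{d-3}$. Apply Hoeffding's inequality and a union bound over an $N^{-k}$-net of $\mathcal F$. For some choice of signs,

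$$D_{\mathcal F}\le C_{\mathcal F}\,N^{-(k+2)/2}\sqrt{\log N}.$$

For a small constant $c_1$, both functions

$$f_\pm(t)=|t|^2\pm c_1h^2\sum_js_j\,\chi\bigl(2(t-t_j)/h\bigr)$$

are convex and $C$-Lipschitz on $T$, because the bumps have disjoint supports. Moreover $|\int(f_+-f_-)\,d\sigma|=4c_0c_1h^2$. Lemma 1(b) gives $D\ge cN^{-2}$. Letting $N\to\infty$ forces $\alpha\le4/(k+2)$.

Finally, representations of total weight at most $W$ would give $D\le WD_{\mathcal F}$, which is the excluded case $\alpha=1$. ■

**Proof of Corollary 12** Constants here may also depend on $r$ and $R$. Let $\nu_K$ be the surface area measure of $K$. For a unit vector $u$, the projection of $K$ onto $u^\perp$ has volume $\frac12\int|\langle u,x\rangle|\,d\nu_K$. The first mixed volume is $V_1(K,M)=\frac1k\int h_M\,d\nu_K$, and $V_1(K,K)$ is the volume $V(K)$.

Apply Theorem 3 to $K/R$ and $L/R$ with $S=\varepsilon^{-2/k}$, and integrate against $\nu_K-\nu_L$. With $\eta=\varepsilon^{2/k}$ this gives

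$$|V_1(K,L)-V(L)|\le C\eta,\qquad|V_1(L,K)-V(K)|\le C\eta .$$

Minkowski's inequality $V_1(K,L)^k\ge V(K)^{k-1}V(L)$, used in both directions, then gives $|V(K)-V(L)|\le C\eta$.

Let $\rho$ be the largest number such that $K$ contains a translate of $\rho L$. Diskant's inequality (Schneider, 2014, §7.2) states that

$$\Bigl(V_1(K,L)^{\frac1{k-1}}-\rho V(L)^{\frac1{k-1}}\Bigr)^k\le V_1(K,L)^{\frac k{k-1}}-V(K)V(L)^{\frac1{k-1}} .$$

The right side is at most $C\eta$, so $\rho\ge1-C\eta^{1/k}$. Since both bodies are origin-symmetric, $\rho L\subseteq K$. Exchanging $K$ and $L$ bounds the Hausdorff distance by $C\eta^{1/k}=C\varepsilon^{2/k^2}$. ■
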